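\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{\bf How many replicates does recursive integration of a spatial Gaussian mean need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Multi-resolution recursive integration combines dependent local estimators over a nested spatial partition, using weights estimated from $N$ independent replicates. Its theory keeps the partition fixed. For a scalar Gaussian mean, we let the number $\Kt$ of local models grow and ask how large $N$ must be. Suppose that resolution $m$ splits each set into a bounded number $K_m$ of subsets, and that $\sum_m(K_m-1)/N\to\lambda$. For independent and identically distributed local estimators, the variance of the sequential integrated estimator is asymptotically $e^{\lambda}$ times its nominal value, while its reported variance is $e^{-\lambda}$ times that value. For small $\lambda$, the same law holds for symmetric stationary short-range fields on dyadic partitions. In these models the usual inference is valid with $\exp\{o(N)\}$ moment conditions, and this range is sharp. The answer is very different if one only knows that the covariance matrix has condition number at most $\kappa$. For four-way splits and large $\kappa$, attaining the nominal variance uniformly in mean square takes $\Kt^{1-\Theta(1/\log\kappa)}$ replicates. The lower bound holds for every estimator.
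\end{abstract}

\section{Introduction}
\label{sec:intro}

This work is motivated by the analysis of replicated images, in which the number of locations can be far larger than the number of independent replicates. For such data, \cite{HRE} developed Multi-Resolution Recursive Integration (MRRI). The spatial domain is split into $K_1$ sets, each of these into $K_2$ sets, and so on for $M$ resolutions. A Gaussian model is fitted in each of the $\Kt=\prod_mK_m$ smallest sets. The fits are then merged, one resolution at a time, by the generalized method of moments \citep[GMM;][]{Hansen}. For a fixed partition and $N\to\infty$ replicates, their Theorem 1 and Corollary 1 give asymptotic normality with a variance $j_0^{-1}$, which we call the nominal variance, and a consistent estimator of it. They advise keeping each $K_m$ small relative to $N$, because GMM standard errors are too small when there are many moment conditions \citep{HHY}. This leaves open how large the whole partition may be. Each step estimates only a small matrix, but the same replicates are reused at every step.

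The question is well understood when all local estimators are merged in one step, as in \cite{HS}. For a Gaussian mean, the exact cost of estimating the weights goes back to \cite{Rao}. If $\Kt/N\to c<1$, the true variance is multiplied by $1/(1-c)$ and the reported variance by $1-c$ \citep{ElKaroui,BPS}. If $\Kt\ge N$, the estimator does not exist. See \cite{NW} for GMM with many moments, and \cite{GW} for aggregation of many estimators with estimated weights. Less is known about repeated merging. Nested kriging \citep{Rulliere} takes its weights from a covariance model. The closest finite-sample result that we know concerns the networks of regressions of \cite{KRR}. For these, \cite{Bateni} allow every node to reuse one sample. Their bound comes from uniform convergence, and requires a sample size polynomial in the total number of inputs. \cite{MRS} control recursive linear estimators with inexact weights in latent tree models, where a Markov property is available.

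We study the integration of a scalar Gaussian mean and obtain two answers. The first concerns the sequential MRRI estimator under weak dependence. Its effective number of over-identifying restrictions is
\begin{equation}
\nu=\sum_{m=1}^M(K_m-1),
\label{e:nu}
\end{equation}
in place of $\Kt-1$. If $\nu/N\to\lambda$, the one-step factor $1-c$ becomes $e^{-\lambda}$. We prove this for every $\lambda$ when the local estimators are independent and identically distributed and the $K_m$ are bounded. We prove it for small $\lambda$ for symmetric stationary short-range fields on dyadic partitions, a class that includes the Gaussian covariance function with a nugget. In these models, the conclusions of \cite{HRE} extend to $N\gg\log\Kt$ and no further.

The second answer concerns all estimators. Suppose that the splits are four-way and that the covariance of the local estimators is unknown, with condition number at most a large constant $\kappa$. With fewer than $\Kt^{1-C/\log\kappa}$ replicates, every estimator has a worst-case mean squared error at least of order $\sqrt\kappa$ times the nominal one. With $\Kt^{1-c/\log\kappa}$ replicates, the nominal variance can be attained. Thus the nominal variance can be almost as hard to attain as that of one-step integration, although it is defined through $4\times4$ matrices alone.

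Section \ref{sec:framework} gives the set-up and the results under weak dependence. Section \ref{sec:general} gives the minimax result and the example behind it, and Section \ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Recursive Integration with Estimated Weights}
\label{sec:framework}

\subsection{Problem set-up}

We observe independent and identically distributed Gaussian processes $y_i(\cdot)$, $i=1,\ldots,N$, with constant mean $\theta\in\R$. We view the partition as a tree whose root, labelled $0$, is the whole domain. Its leaves $\ell=1,\ldots,\Kt$ are the sets $\mA_\ell$ at resolution $M$. The covariance matrix $C_\ell$ within each $\mA_\ell$ is known, so that $\theta$ is the only parameter being integrated. Define
\[
x_{i\ell}=\frac{\bone^\top C_\ell^{-1}y_i(\mA_\ell)}{\bone^\top C_\ell^{-1}\bone},
\qquad x_i=(x_{i\ell})_{\ell=1}^{\Kt}\sim\mN(\theta\bone,\Sigma).
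\]
The local kernel score is $(x_{i\ell}-\theta)/\Sigma_{\ell\ell}$ and the local sensitivity is $N/\Sigma_{\ell\ell}$. The local maximum likelihood estimator is the average $\bar x_\ell$. The off-diagonal entries of $\Sigma$ describe dependence between sets, which MRRI learns from the replicates.

\subsection{A Geometric Form of Sequential Integration}

\cite{HRE} define a recursive estimator $\widehat\theta_r$ and a sequential estimator $\widehat\theta_s$, which are asymptotically equivalent for a fixed partition. The second, which they use in their data analysis, evaluates all weights at the local estimators. In our setting it has a simple form.

Give leaf $\ell$ the estimator $\widehat\theta_\ell=\bar x_\ell$ and the residual vector $r_\ell=(x_{i\ell}-\bar x_\ell)_{i=1}^N$. At a node $v$ with children $k=1,\ldots,K$, let $\Gamma=(r_k^\top r_l)_{k,l}$ and set
\begin{equation}
\pi=\frac{\Gamma^{-1}\bone}{\bone^\top\Gamma^{-1}\bone},\qquad
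\widehat\theta_v=\sum_k\pi_k\widehat\theta_k,\qquad r_v=\sum_k\pi_kr_k .
\label{e:step}
\end{equation}
Thus $r_v$ is the point nearest to the origin in the affine hull of $r_1,\ldots,r_K$. This description defines $r_v$ even if $\Gamma$ is singular.

To see that \eqref{e:step} is the MRRI update, suppose that child $k$ has sensitivity $S_k$ and vector of kernel estimating functions $S_kr_k/N$. This is true at the leaves. The variability matrix is then $N^{-2}\diag(S_k)\Gamma\diag(S_k)$, so the meta-estimator is $\widehat\theta_v$. The optimally weighted estimating function has sensitivity $S_v=N^2\bone^\top\Gamma^{-1}\bone=N^2/\|r_v\|^2$ and kernel vector $S_vr_v/N$, which closes the induction.

At the root, $\widehat\theta_s=w^\top\bar x$, where $w_\ell$ is the product of the weights $\pi_k$ on the path to $\ell$. The residuals are independent of $\bar x$. Given the residuals, $\sqrt N(\widehat\theta_s-\theta)$ is therefore exactly normal with mean zero. Its true and reported variances are, respectively,
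\[
V=w^\top\Sigma w,\qquad \widehat V=\|r_0\|^2/N .
\]
Running \eqref{e:step} with population covariances in place of inner products gives weights $w^{\mathrm{pop}}$. The nominal variance is $j_0^{-1}(\Sigma)=(w^{\mathrm{pop}})^\top\Sigma w^{\mathrm{pop}}$.

\subsection{Multi-Resolution Theory for Growing Depth}

We now let the partition depend on $N$. We begin with independent local estimators, for which $j_0$ is the full Fisher information.

\begin{theorem}
\label{t:indep}
Let $\Sigma=\sigma^2I$ and $2\le K_m\le K_{\max}$, with $K_{\max}$ fixed. For any sequence of depths $M$, as $N\to\infty$,
\[
\log(j_0V)=\frac{\nu}{N}+O_p\Big(\frac{1+\nu/N}{\sqrt N}\Big),\qquad
\log(j_0\widehat V)=-\frac{\nu}{N}+O_p\Big(\frac{1+\nu/N}{\sqrt N}\Big).
\]
\end{theorem}

The proof uses rotation invariance to show that the angles between sibling residual vectors are independent from node to node. This reduces the procedure to a recursive distributional equation, in the sense of \cite{AB}, whose moments we control uniformly in the depth.

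For dependent local estimators we use the following condition.

\medskip
\noindent\textbf{Condition S.} The leaves are indexed by $\{1,\ldots,2^M\}^d$ and each resolution halves all $d$ sides, so that $K_m=2^d$. Moreover, $\Sigma_{\ell\ell'}=\gamma(\ell-\ell')$ for a fixed function $\gamma$ on $\Z^d$. This function is even in each coordinate and decays faster than every power, and its spectral density $f(\omega)=\sum_t\gamma(t)e^{\mathrm it^\top\omega}$ is positive.
\medskip

Condition S holds for the covariance $\tau^2\exp(-\rho^2\|s-s'\|^2)$ with a positive nugget on a unit grid, when the leaves are cubes of any fixed size. This is the covariance model and the type of partition in the second simulation of \cite{HRE}.

\begin{theorem}
\label{t:stat}
Under Condition S there is a $\lambda_0>0$, depending only on $d$ and $\gamma$, such that if $N\to\infty$ and $\nu/N\to\lambda\in[0,\lambda_0)$, then $j_0V\to e^{\lambda}$ and $j_0\widehat V\to e^{-\lambda}$ in probability.
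\end{theorem}

The proof recomputes each node after resampling the innovations outside it, a coupling in the style of \cite{Wu}. The effect of this resampling decays geometrically up the tree, even though the weights are re-estimated. The upper resolutions then behave as in the independent case. Conditional normality gives the following corollary at once.

\begin{corollary}
\label{c:coverage}
In the setting of Theorem \ref{t:indep} with $\nu/N\to\lambda<\infty$, or in that of Theorem \ref{t:stat},
\[
(Nj_0)^{1/2}(\widehat\theta_s-\theta)\stackrel{d}{\to}\mN(0,e^{\lambda}),\qquad
(N/\widehat V)^{1/2}(\widehat\theta_s-\theta)\stackrel{d}{\to}\mN(0,e^{2\lambda}).
\]
The interval $\widehat\theta_s\pm z(\widehat V/N)^{1/2}$ has limiting coverage $2\Phi(ze^{-\lambda})-1$, where $\Phi$ is the standard normal distribution function. Multiplying the standard error by $e^{\nu/N}$ restores the nominal coverage. In the setting of Theorem \ref{t:indep}, the uncorrected coverage tends to zero if $\nu/N\to\infty$.
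\end{corollary}

For a nominal 95\% interval, the limits at $\lambda=0.1$, $0.5$ and $1$ are 92\%, 77\% and 53\%. Since $\nu$ is of order $\log\Kt$, inference is valid when $\Kt=\exp\{o(N)\}$. It fails when $\Kt=\exp(\varepsilon N)$ for every sufficiently small $\varepsilon>0$.

\section{Limits of Integration under General Dependence}
\label{sec:general}

\subsection{The Minimax Number of Replicates}

One might hope that logarithmically many replicates suffice whenever $\Sigma$ is well conditioned, perhaps after shrinking or cross-fitting the weights. We show that no such repair exists. Let $K_m=4$ for all $m$, so that $\Kt=4^M$. Let $\mathcal C_\kappa$ be the set of positive definite $\Kt\times\Kt$ matrices with condition number at most $\kappa$. Define
\[
\mathfrak R(N,M,\kappa)=\inf_{\widetilde\theta}\ \sup_{\theta\in\R,\ \Sigma\in\mathcal C_\kappa}
Nj_0(\Sigma)\,\E(\widetilde\theta-\theta)^2,
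\]
where the infimum is over all estimators based on $x_1,\ldots,x_N$.

\begin{theorem}
\label{t:minimax}
There are absolute constants $\kappa_0,C,c>0$ such that the following hold for fixed $\kappa$, as $M\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa\ge\kappa_0$ and $N\le\Kt^{1-C/\log\kappa}$, then $\liminf\mathfrak R(N,M,\kappa)\ge c\sqrt\kappa$. This remains true if the variances $\Sigma_{\ell\ell}$ are equal and known.
\item If $\kappa\ge2$ and $N\ge\Kt^{1-1/(100\log\kappa)}$, then $\limsup\mathfrak R(N,M,\kappa)\le1$.
\end{enumerate}
\end{theorem}

Part (a) applies in particular to $\widehat\theta_r$ and $\widehat\theta_s$. The estimator in part (b) uses a small fraction of the replicates to run \eqref{e:step} on the finest $\Theta(M/\log\kappa)$ resolutions. It then uses the other replicates to merge the results in one step.

\subsection{A Covariance that Amplifies Errors}

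The lower bound rests on an explicit family of covariance matrices, given in Appendix \ref{a:minimax}. The domain is divided into $B$ blocks, each containing $h$ resolutions and carrying a hidden sign $\varsigma$. At the $m$th step inside a block, the population weights are
\[
\tfrac14(1+\varsigma t_m,\ 1+\varsigma t_m,\ 1-\varsigma t_m,\ 1-\varsigma t_m),\qquad
t_m=\frac{g\,t_{m-1}}{\prod_{1\le l<m}(1+t_l^2)},
\]
where the gain $g$ is of order $\kappa^{1/4}$. The sign enters the covariance within the block only through a term of size $t_0\le1/\Kt$, which is too small to detect. After $h=O(\log\Kt/\log\kappa)$ steps, the recursion has amplified it to $t_h=1$.

The covariances between blocks are chosen so that weights with the correct signs cancel almost all the noise in the overall average. The population recursion therefore has a very small variance. An estimator must learn the $B$ signs from the data, and each replicate carries only $O(\log\kappa)$ nats about them.

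\section{Discussion}
\label{sec:discussion}

Keeping each $K_m$ small does not by itself guarantee valid inference. In the models of Section \ref{sec:framework}, the quantity to compare with $N$ is the sum $\nu$. Since $K-1\ge\log_2K$, binary splits minimize $\nu$ for a given $\Kt$. In practice $\nu/N$ will often be small, so these results give a statistical reason to integrate recursively, in addition to the computational one. Theorem \ref{t:minimax} shows that a bounded condition number is not enough to secure this advantage.

Our results concern a scalar mean. Scores for covariance parameters are not Gaussian, and they would need a separate analysis of bias. Theorems \ref{t:indep} and \ref{t:stat} are proved for $\widehat\theta_s$ and not for $\widehat\theta_r$. The restriction $\lambda<\lambda_0$ in Theorem \ref{t:stat} arises because the proof controls all nodes at once, and we have not removed it. The constant $\kappa_0$ in our proof is large. The number of replicates needed when $\kappa$ is close to one remains open.

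\appendix

\section{Preliminaries}
\label{a:prelim}

We identify a node $v$ with its set of leaves. We write $|v|$ for the size of this set and $h(v)$ for the height of $v$, leaves having height $0$. The weight vector of $\widehat\theta_v$ is $w_v$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $\|w\|_\Sigma^2=w^\top\Sigma w$. Constants $c,C>0$ may change from line to line.

Put $n=N-1$ and identify the orthogonal complement of $\bone$ in $\R^N$ with $\R^n$. The matrix with columns $r_\ell$ then has $n$ independent $\mN(0,\Sigma)$ rows.

We use the following consequence of \citet[Theorem II.13]{DS}. Let $\widehat\Sigma$ be the second moment matrix of $n$ independent $\mN(0,\Sigma)$ vectors of dimension at most $n\varepsilon^2/36$, where $\varepsilon\le1$. Then
\begin{equation}
(1-\varepsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma
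\label{e:wishart}
\end{equation}
with probability at least $1-2\exp(-n\varepsilon^2/72)$.

\begin{lemma}
\label{l:perturb}
On a tree of height $h$, let $w$ and $\widehat w$ be the recursive weights computed from $\Sigma$ and $\widehat\Sigma$. Suppose that $\Sigma$ has condition number at most $\kappa$, that \eqref{e:wishart} holds, and that $(20\kappa)^h\varepsilon\le1$. Then $\|\widehat w-w\|_\Sigma\le(20\kappa)^h\varepsilon\|w\|_\Sigma$.
\end{lemma}

\begin{proof}
The claim is trivial for $h=0$. Let the columns of $U$ and $\widehat U$ be the two sets of weight vectors of the children of the root. By induction, their relative errors in $\|\cdot\|_\Sigma$ are at most $e=(20\kappa)^{h-1}\varepsilon$. Different children have disjoint supports. Passing to the Euclidean norm and back therefore gives
\begin{equation}
\|(\widehat U-U)z\|_\Sigma\le\kappa e\|Uz\|_\Sigma\quad\text{for all }z .
\label{e:disjoint}
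\end{equation}
Put $x=\kappa e\le1/20$, $\Gamma=U^\top\Sigma U$ and $\widehat\Gamma=\widehat U^\top\widehat\Sigma\widehat U$. Since $\varepsilon\le x$, we have $(1-4x)\Gamma\preceq\widehat\Gamma\preceq(1+4x)\Gamma$.

Let $\pi$ and $\widehat\pi$ be the corresponding weights and let $z=\widehat\pi-\pi$. Optimality gives $\pi^\top\Gamma z=\widehat\pi^\top\widehat\Gamma z=0$. Hence $z^\top\widehat\Gamma z=-\pi^\top(\widehat\Gamma-\Gamma)z$, and so $\|z\|_\Gamma\le5x\|\pi\|_\Gamma$. Finally,
$\|\widehat U\widehat\pi-U\pi\|_\Sigma\le x\|\widehat\pi\|_\Gamma+\|z\|_\Gamma\le7x\|w\|_\Sigma$.
\end{proof}

Call $G$ a \emph{random Gram matrix} if it is the Gram matrix of $K$ independent uniform unit vectors in $\R^n$, and write $G^{-1}=(G^{kl})$. We need the following facts for bounded $K$ and large $n$.

The law of $G$ is invariant under a change of sign of any one vector. We have $\E G_{12}^2=1/n$ and $\Pr(\|G-I\|>t)\le Ce^{-cnt^2}$. The squared distance from the $k$th vector to the span of the others is $1/G^{kk}$, and it has the $\mathrm{Beta}\{(n-K+1)/2,(K-1)/2\}$ law. It follows that $\|G^{-1}-I\|$ is $O(n^{-1/2})$ in every $L^q$. Using also $G^{-1}=I-(G-I)+G^{-1}(G-I)^2$, we obtain, for fixed $q$,
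\begin{equation}
\E(G^{11})^q=1+\frac{q(K-1)}n+O(n^{-2}),\qquad \E(G^{12})^2=\frac1n+O(n^{-3/2}).
\label{e:gram}
\end{equation}

\section{Proof of Theorem \ref{t:indep}}

Define $J_v=n/(|v|\,\|r_v\|^2)$ and $Q_v^{(q)}=|v|^{q-1}\sum_\ell w_{v\ell}^q$ for $q=2,4$, and write $Q_v=Q_v^{(2)}$. Let $G_v$ be the Gram matrix of the unit vectors $r_k/\|r_k\|$ over the children of $v$, and put $s_k=J_k^{1/2}$. Then \eqref{e:step} reads
\begin{equation}
J_v=\frac{s^\top G_v^{-1}s}{K},\qquad
\pi_k=\frac{s_k(G_v^{-1}s)_k}{s^\top G_v^{-1}s},\qquad
Q_v^{(q)}=K^{q-1}\sum_k\pi_k^qQ_k^{(q)} .
\label{e:cascade}
\end{equation}

\begin{lemma}
\label{l:cascade}
Run \eqref{e:cascade} with $2\le K_m\le K_{\max}$ and independent random Gram matrices $G_v$. At the leaves, let $Q^{(q)}=1$, and let the $J$ be positive, independent, identically distributed and independent of the $G_v$. Suppose that the leaf values satisfy $\E J^{-2}\le4$ and $\|J-1\|_4\le\varepsilon_n$, where $n^{-1/2}\le\varepsilon_n\to0$. Then both $\log J_0$ and $\log Q_0$ equal
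\[
\nu/n+O_p(\varepsilon_n+\nu n^{-3/2}).
\]
If $\nu=O(n)$, then also $Q_0^{(4)}=O_p(1)$.
\end{lemma}

\begin{proof}
Constants depend only on $K_{\max}$, and $n$ is large. Variables at the same height are independent and identically distributed. We drop the subscript of a generic child.

\emph{Step 1: the precision.} Let $\mu=\E G^{11}$ for the current $K$. Sign invariance gives $\E J_v=\mu\,\E J$. Put $W_v=J_v/\E J_v$. The weights are unchanged by a common rescaling of the $J_k$, so from now on we take $s_k=W_k^{1/2}$. Then $W_v=s^\top G^{-1}s/(\mu K)$. With $\overline W=K^{-1}\sum_kW_k$,
\[
|W_v-\overline W|\le\overline W\,\|\mu^{-1}G^{-1}-I\|,
\]
and the two factors are independent.

For independent, identically distributed, centred $X_k$, the expansion of $\E(\sum_kX_k)^4$ has $K^4$ terms. Each is at most $\|X\|_4^4$, and at least one vanishes. So the value $d_h$ of $\|W-1\|_4$ at height $h$ satisfies
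\[
d_{h+1}\le(1-K_{\max}^{-4})^{1/4}d_h+Cn^{-1/2}(1+d_h).
\]
Hence $d_h\le C\varepsilon_ne^{-ch}+Cn^{-1/2}$. Since $\log\mu=(K-1)/n+O(n^{-2})$, the claim for $J_0$ follows.

Next, $G^{-1}\succeq I/K$ gives $W_v\ge\overline W/(\mu K)$. The arithmetic--geometric mean inequality and Jensen's inequality give $\E\overline W^{-2}\le(\E W^{-2/K})^K\le(\E W^{-1})^2$. Therefore
$\|W_v^{-1}\|_2\le C\,\E W^{-1}\le C(1+d_h\|W^{-1}\|_2)$.
As $\sup_hd_h\to0$, the norm $\|W^{-1}\|_2$ is bounded uniformly in $h$.

\emph{Step 2: a closed system.} For $q\in\{2,4\}$, put $H=W^qQ^{(q)}$ and $T=W^{q/2}Q^{(q)}$. Put $b_k=\sum_{l\ne k}G^{kl}s_l$ and $W_{-k}=\sum_{l\ne k}W_l$. By \eqref{e:cascade},
\begin{equation}
\mu^qH_v=K^{-1}\sum_k(G^{kk}s_k+b_k)^qT_k,\qquad s_k^qT_k=H_k .
\label{e:H}
\end{equation}
We have $b_k^2\le\|G^{-1}-I\|^2W_{-k}$ and $W_v\ge cW_{-k}$. Dividing \eqref{e:H} by $W_v^{q/2}$ therefore gives
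\begin{equation}
T_v\le C\sum_k\big\{(G^{kk})^qW_{-k}^{-q/2}H_k+\|G^{-1}-I\|^qT_k\big\}.
\label{e:T}
\end{equation}
The triple $(G,b_k,W_{-k})$ is independent of $(W_k,H_k,T_k)$. Changing the sign of the $k$th unit vector shows that the terms of \eqref{e:H} that are odd in $b_k$ have mean zero.

\emph{Step 3: $q=2$.} Note that $s_kT_k\le H_k+T_k$. From \eqref{e:H}, \eqref{e:T} and Step 1,
\begin{align*}
\mu^2\E H_v&=\E(G^{11})^2\,\E H+(K-1)\E(G^{12})^2\,\E T,\\
\Big\|H_v-K^{-1}\sum_kH_k\Big\|_2&\le Cn^{-1/2}(\|H\|_2+\|T\|_2),\\
\|T_v\|_2&\le C\|H\|_2+Cn^{-1}\|T\|_2 .
\end{align*}
At height $h$, put $m_h=\E H$, $e_h=\V(H)^{1/2}/m_h$ and $t_h=\|T\|_2/m_h$. Initially $m_0=1+O(\varepsilon_n)$, $e_0=O(\varepsilon_n)$ and $t_0=O(1)$.

Fix a large constant $C_1$ and suppose that $e_h\le1$ and $t_h\le C_1$. For large $n$, the three relations give, in turn,
\[
m_{h+1}/m_h=1+O(1/n),\qquad e_{h+1}\le\tfrac34e_h+Cn^{-1/2},\qquad t_{h+1}\le C_1 .
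\]
By induction, $e_h=O(\varepsilon_n)$ and $t_h\le C_1$ at all heights. Moreover $|\E T-\E H|\le d_h\|T\|_2$. The first relation and \eqref{e:gram} now yield
\[
m_{h+1}/m_h=1+(K-1)/n+O(d_h/n+n^{-3/2}).
\]
Summing logarithms and using $Q_0=H_0/W_0^2$ proves the claim for $Q_0$.

\emph{Step 4: $q=4$.} Here $WT\le H+T$. Equations \eqref{e:H} and \eqref{e:T} give
\[
\E H_v\le(1+C/n)\E H+(C/n)\E T,\qquad \E T_v\le C\,\E H+Cn^{-2}\E T .
\]
So $\E H+(2C/n)\E T$ grows by a factor of at most $1+O(1/n)$ per step. If $\nu=O(n)$, then $\E H_0=O(1)$, and $Q_0^{(4)}=H_0/W_0^4=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:indep}]
Take $\sigma=1$, so that $j_0=\Kt$. Apply one orthogonal transformation of $\R^n$ to all leaf residuals in a node $k$. This preserves their joint law and transforms $r_k$ in the same way. It does not change $J_u$ or $G_u$ for any $u\subseteq k$. Hence the direction of $r_k$ is uniform and independent of these variables.

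Siblings are independent. By induction, the $G_v$ are independent random Gram matrices, independent of the leaf values $J_\ell\sim n/\chi^2_n$. Lemma \ref{l:cascade} applies with $\varepsilon_n=Cn^{-1/2}$. It remains to note that $j_0V=Q_0$ and $j_0\widehat V=n/(NJ_0)$.
\end{proof}

\section{Proof of Theorem \ref{t:stat}}

\subsection{Notation and a Local Bound}

Let $K=2^d$ and rescale so that $f(0)=1$. Constants may depend on $d$ and $\gamma$. The eigenvalues of $\Sigma$ lie between $f_-=\min f$ and $f_+=\max f$. Reflections act transitively on the children of a node and preserve the covariance, so all population weights are uniform.

Suppose that $z$ is finitely supported and constant on each cube of a regular tiling of $\Z^d$ by cubes of side $2^h$. A shift by $t$ moves at most a fraction $C\|t\|2^{-h}$ of each cube out of that cube. Thus $\|z-z(\cdot+t)\|^2\le C\|t\|2^{-h}\|z\|^2$, and summing against $\gamma(t)$ gives
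\begin{equation}
z^\top\Sigma z=\|z\|^2\{1+O(2^{-h})\}.
\label{e:flat}
\end{equation}
In particular, $\Kt/j_0=1+O(2^{-M})$.

Put $\rho_v=(|v|/n)^{1/2}r_v$, so that $J_v=\|\rho_v\|^{-2}$. Let $\Psi_L$ be the map that sends the $K^L$ vectors $\rho_u$ lying $L$ levels below $v$ to $\rho_v$. It commutes with orthogonal transformations of $\R^n$.

Call a $K$-tuple of vectors \emph{regular} if its Gram matrix has eigenvalues in $[f_-/2,2f_+]$. The weights are smooth functions of the Gram matrix. Hence, within a fixed distance of any regular tuple, $\Psi_1$ and $\|\Psi_1\|^{-2}$ are $C_1$-Lipschitz with respect to the largest change in a vector. Here $C_1\ge1$ does not depend on $n$.

\begin{lemma}
\label{l:local}
Let $D=K^L$. There is a $\delta_L>0$ with the following property. Suppose that the $n\times D$ matrices $R$ and $R+\Delta$ have Gram matrices within $\delta_L$ of $I$, and that $\|\Delta z\|^2\le\sum_u\beta_u^2z_u^2$ for all $z\in\R^D$. Then
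\[
\|\Psi_L(R+\Delta)-\Psi_L(R)\|^2\le CLD^{-1}\sum_u\beta_u^2,
\]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
Regard the $D$ columns as the leaves of a tree of height $L$. Then $\Psi_L(R)=\sqrt D\,R\,w(R^\top R)$, where $w(\cdot)$ is smooth near $I$ and $w(I)=\bone/D$. For an internal node $v$, let $\Pi_v$ project onto the vectors that are supported on $v$, constant on each child of $v$, and sum to zero. These projections are mutually orthogonal. We claim that the derivative of $w$ at $I$ is
\[
\dot w[E]=-D^{-1}\sum_v\Pi_vE\bone_v .
\]
Indeed, the first-order change in the weight vector of a child is supported on that child and sums to zero. So it has no first-order effect on the covariance matrix of the siblings. The step at $v$ therefore adds $-\Pi_vE\bone_v/|v|$ to the weight vector of $v$, and $v$ has total weight $|v|/D$. This proves the claim.

Take $E=\Delta^\top(R+\Delta)+R^\top\Delta$, the difference of the two Gram matrices, and put $\beta(v)^2=\sum_{u\in v}\beta_u^2$. A unit vector $z$ in the range of $\Pi_v$ has entries of size at most $(K/|v|)^{1/2}$. Hence
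\[
|z^\top E\bone_v|\le2|v|^{1/2}\|\Delta z\|+2\|\Delta\bone_v\|\le4\sqrt K\beta(v),
\]
and so $D\|\dot w[E]\|^2\le16KLD^{-1}\sum_u\beta_u^2$.

Let $w'$ and $w$ be the weights for $R+\Delta$ and $R$. The difference to be bounded is $\sqrt D\Delta w'+\sqrt DR(w'-w)$. For small $\delta_L$, the entries of $w'$ lie in $[0,2/D]$, which bounds the first term. For the second, $\|w'-w-\dot w[E]\|\le C_L\delta_L\|E\|$, where $C_L$ depends only on $K$ and $L$. Also $\|E\|\le4\max_u\beta_u$. Taking $\delta_L$ small completes the proof.
\end{proof}

\subsection{Decoupling}

The function $\sqrt f$ is smooth. We may therefore write $r_\ell=\sum_{t\in\Z^d}\phi(\ell-t)\xi_t$, where the $\xi_t$ are independent $\mN(0,I_n)$ vectors and $\phi$ decays faster than every power.

For each node $a$ other than the root, let $\xi^a$ agree with $\xi$ on $a$ and consist of fresh independent copies outside $a$. The fresh copies are independent for different $a$. For the root, put $\xi^0=\xi$. For $u\subseteq a$, a superscript $a$ on a quantity at $u$ means that it is computed from $\xi^a$.

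Write $\rho_u^\circ=\rho_u^u$ and $J_u^\circ=J_u^u$. Let $G_v^\circ$ be the Gram matrix of the directions of $\rho_k^\circ$ over the children $k$ of $v$. At a given height, the $\rho_u^\circ$ are independent, identically distributed and rotation invariant.

We can now repeat the argument in the proof of Theorem \ref{t:indep}, transforming both the $\xi_t$ for $t\in k$ and all fresh copies attached to nodes inside $k$. It shows that, for any height $h$,
\begin{equation}
\begin{gathered}
\text{the $G_v^\circ$ with $h(v)>h$ are independent random Gram matrices,}\\
\text{and they are independent of $\{J_u^\circ:h(u)=h\}$.}
\end{gathered}
\label{e:indep}
\end{equation}

\begin{lemma}
\label{l:decouple}
For every small enough $\delta>0$ there are $h_0$ and $c>0$ with the following property. If $n$ is large and $M\le cn$, there is an event $\Omega$ of probability at least $1-e^{-cn}$ on which, for all $u\subseteq a$ with $h=h(u)\ge h_0$,
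\begin{equation}
\|\rho_u^a-\rho_u^\circ\|\le\epsilon_h:=\delta^22^{-(h-h_0)/4},\qquad |J_u^\circ-1|\le\delta .
\label{e:decouple}
\end{equation}
On $\Omega$, moreover, $\|G_v^\circ-I\|\le\delta$ for all internal nodes $v$, and all the weight vectors $w_u^a$ are positive on $u$.
\end{lemma}

\begin{proof}
We choose constants in the order $L,\delta,h_0,\varepsilon,c$, where $L$ depends only on $d$.

Let $u^+$ be the cube concentric with $u$ and three times as wide. Let $\widetilde\rho_u^{\,a}$ be computed from $\xi^a$ after setting it to zero outside $u^+$. Let $\bar\rho_u^{\,a}$ be computed from $\xi^a$ with uniform weights. Put $\tau_h^2=\sum_{\|t\|_\infty>2^h}\phi(t)^2$, which decays faster than every exponential in $h$. Finally, with $s_k=(J_k^\circ)^{1/2}$ for the children of $u$, define
\[
\zeta_u=K^{-1}s^\top\{(G_u^\circ)^{-1}-I\}s\;1\big\{\|G_u^\circ-I\|\le\tfrac12,\ \max_kJ_k^\circ\le2\big\},
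\qquad
Y_v=\sum_{\substack{u\subseteq v\\ h(u)>h_0}}\frac{|u|}{|v|}\zeta_u .
\]

\emph{Step 1: the event.} Let $\Omega$ be the event that all of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item For $u\subseteq a$ with $h(u)<h_0+L$, the second moment matrix of $(r_\ell^a)_{\ell\in u}$ satisfies \eqref{e:wishart}, and $\|\bar\rho_u^{\,a}-\bar\rho_u^{\,u}\|\le C2^{-h(u)/2}$.
\item For $\ell\in u\subseteq a$, setting $\xi^a$ to zero outside $u^+$ changes $\rho_\ell^a$ by at most $2\tau_{h(u)}$.
\item For each $v$, the directions of $\rho_u^\circ$ over the children of $v$ have Gram matrix within $\delta$ of $I$. So do those over the nodes $L$ levels below $v$.
\item For $v\subseteq a$, divide the nodes $u$ lying $L$ levels below $v$ into $3^d$ classes by their position modulo $3$. In each class, the directions of the nonzero vectors $\widetilde\Delta_u=\widetilde\rho_u^{\,a}-\widetilde\rho_u^{\,v}$ have Gram matrix of norm at most $2$.
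\item For each $v$, $|Y_v|\le\delta/4$.
\end{enumerate}
We check that each single requirement fails with probability at most $Ce^{-c'n}$, for some $c'>0$.

For (E1), use \eqref{e:wishart}. The vector $\bar\rho_u^{\,a}-\bar\rho_u^{\,u}$ has independent Gaussian coordinates, with variance at most
\[
\frac{2}{n|u|}\sum_{t\notin u}\Big\{\sum_{\ell\in u}\phi(\ell-t)\Big\}^2
\le\frac{C}{n|u|}\sum_{t\notin u}\sum_{\ell\in u}|\phi(\ell-t)|\le\frac{C2^{-h(u)}}n ,
\]
so a chi-squared tail bound applies. The same tail bound gives (E2).

The vectors in (E3) are independent and rotation invariant. So are those in (E4), because the cubes $u^+$ in one class are disjoint. The tail bound for random Gram matrices covers both cases.

For (E5), sign invariance and \eqref{e:gram} give $|\E\zeta_u|\le C/n$. Also $|\zeta_u|\le4\|G_u^\circ-I\|$, so $\zeta_u$ has sub-Gaussian norm $O(n^{-1/2})$. The $\zeta_u$ at one height are independent. Their centred average $t$ levels below $v$ therefore has sub-Gaussian norm $O(K^{-t/2}n^{-1/2})$ \citep[Proposition 2.6.1]{Vershynin}. By the triangle inequality, $Y_v-\E Y_v$ has sub-Gaussian norm $O(n^{-1/2})$. Moreover $|\E Y_v|\le CM/n\le\delta/8$ for small $c$.

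There are at most $CM^2K^M$ requirements. So $\Pr(\Omega)\ge1-e^{-cn}$ when $M\le cn$ and $c$ is small. The rest of the proof is deterministic, on $\Omega$.

\emph{Step 2: heights below $h_0+L$.} Take $\varepsilon$ small, depending on $h_0+L$. By (E1) and continuity, at these heights the weights are positive, the tuples of children are regular, and $\|\rho_u^a-\bar\rho_u^{\,a}\|\le2^{-h(u)}$. By \eqref{e:flat}, we may also assume that $\|\rho_u^a\|^2=1+O(2^{-h(u)})$. For large $h_0$, this gives \eqref{e:decouple} for $h_0\le h<h_0+L$, with $|J_u^\circ-1|\le\delta/4$.

\emph{Step 3: the first inequality in \eqref{e:decouple}.} Let $v\subseteq a$ have height $h\ge h_0+L$. Assume \eqref{e:decouple} at heights $h_0,\ldots,h-1$. By (E3), at nodes of heights $h_0+1,\ldots,h$ the tuples of children are nearly orthonormal in every version. They are therefore regular, and their weights are positive.

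Let $u$ range over the nodes $L$ levels below $v$. Put $h'=h-L$ and $D=K^L$. By (E2) and repeated use of the Lipschitz bound for $\Psi_1$,
\[
\|\rho_u^a-\widetilde\rho_u^{\,a}\|\le2C_1^{h'}\tau_{h'}\le D^{-2}\epsilon_{h'}
\]
if $h_0$ is large. The intermediate differences obey the same bound, so they stay within the range of the Lipschitz estimate. The same inequality holds with $v$ in place of $a$.

Let $\Delta$ have columns $\rho_u^a-\rho_u^v$. By (E4) and the last display,
\[
\|\Delta z\|^2\le\sum_u\beta_u^2z_u^2,\qquad
\beta_u^2=4\cdot3^d\|\widetilde\Delta_u\|^2+8D^{-3}\epsilon_{h'}^2 .
\]
The induction hypothesis gives $\|\widetilde\Delta_u\|\le4\epsilon_{h'}$. Since $\xi^a=\xi^v$ on $v$, we have $\widetilde\Delta_u=0$ whenever $u^+\subseteq v$. This covers all but a fraction $2d\,2^{-L}$ of the nodes $u$. Thus $D^{-1}\sum_u\beta_u^2\le C2^{-L}\epsilon_{h'}^2$.

By (E3) and the induction hypothesis, Lemma \ref{l:local} applies when $\delta$ is small. It gives
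\[
\|\rho_v^a-\rho_v^\circ\|\le C(L2^{-L})^{1/2}\epsilon_{h'}\le2^{-L/4}\epsilon_{h'}=\epsilon_h .
\]
Here $C$ depends only on $d$, and $L$ is chosen to make the second inequality true.

\emph{Step 4: the second inequality.} Let $u\subseteq v$ with $h(u)>h_0$. Replace the vectors $\rho_k^u$ of its children by $\rho_k^\circ$. The Lipschitz bound and \eqref{e:cascade} give
\[
J_u^\circ=K^{-1}\sum_kJ_k^\circ+\zeta_u+O(\epsilon_{h(u)-1}),
\]
because the indicator in $\zeta_u$ equals one. Iterating from $v$ down to height $h_0$ yields $|J_v^\circ-1|\le\delta/4+|Y_v|+C\delta^2\le\delta$.
\end{proof}

\subsection{Completion of the Proof}

Fix $\delta$ as in Lemma \ref{l:decouple}. Take it so small that the weights in \eqref{e:cascade} are at least $1/(2K)$ on the region
\begin{equation}
\max_k|\log J_k|\le5\delta,\qquad\|G-I\|\le5\delta .
\label{e:region}
\end{equation}
Choose $\lambda_0\le1$ so that the lemma applies whenever $\nu/N<\lambda_0$.

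Let $h_1=\lfloor\alpha\log n\rfloor$, with $\alpha>0$ so small that $K^{h_1}\le n^{1/4}$ and $(20f_+/f_-)^{h_1}\le n^{1/6}$. If $M\le h_1$, the theorem follows from Lemma \ref{l:perturb} and \eqref{e:wishart} with $\varepsilon=n^{-1/3}$. By passing to subsequences, we may therefore assume that $M>h_1$. Put $h_2=\min(M,\lceil40\log_2n\rceil)$.

\emph{Step 1: heights up to $h_2$.} Fix $u\subseteq a$ with $h(u)=h_2$. The node $u$ contains at most $n^C$ nodes. So, except with probability $\exp(-n^c)$, the following two statements hold. Every block of height $h_1$ in $u$ satisfies \eqref{e:wishart} in version $a$, with $\varepsilon=n^{-1/3}$. Every $G^\circ$ in $u$ is within $n^{-1/3}$ of $I$.

On this event, Lemma \ref{l:perturb} and \eqref{e:flat} show that $J^a$ and $Q^a$ are $1+O(n^{-c})$ at height $h_1$. If $\Omega$ also holds, then \eqref{e:decouple} gives $\|G^a-I\|=O(n^{-c})$ at the higher nodes of $u$. By \eqref{e:cascade}, all $J^a$ and all $K\pi_k$ at these nodes are then $1+O(n^{-c}\log n)$. After decreasing $c$, we conclude that
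\begin{equation}
\Pr\big(\Omega\cap\{|J_u^a-1|+|Q_u^a-1|>n^{-c}\}\big)\le\exp(-n^c).
\label{e:low}
\end{equation}
On $\Omega$ the weights are positive, so $1\le Q_u^a\le|u|\le n^C$.

\emph{Step 2: heights above $h_2$.} Run \eqref{e:cascade} upward from height $h_2$ with the matrices $G_v^\circ$. As initial values take $Q^{(q)}=1$ and the $J_u^\circ$ truncated to $[1/2,2]$. Mark the results with a star. By \eqref{e:indep} and \eqref{e:low}, Lemma \ref{l:cascade} applies. Thus $J_0^*$ and $Q_0^*$ tend to $e^\lambda$ in probability, and $Q_0^{(4)*}=O_p(1)$.

Suppose that $h_2<M$, so that $\sum_{h\ge h_2}\epsilon_h=O(n^{-10})$. In \eqref{e:cascade} we have
\[
\partial\log J_v/\partial\log J_k=\pi_k .
\]
On the region \eqref{e:region}, these derivatives are positive and sum to one. So the update is non-expansive in $\max_k|\log J_k-\log J_k^*|$, and it is Lipschitz in $G$. On $\Omega$ we have $\|G_v-G_v^\circ\|\le C\epsilon_{h(v)-1}$. By induction, both recursions stay in \eqref{e:region}, and $|\log J_v-\log J_v^*|=O(n^{-10})$ at all heights. Hence $\pi_k/\pi_k^*=1+O(n^{-10})$.

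Let $B$ be the number of nodes $u$ at height $h_2$, and let $\omega_u$ be the total weight that $w$ gives to $u$. A path has $O(n)$ steps, so $\omega_u/\omega_u^*=1+O(n^{-9})$. Therefore, in probability,
\begin{equation}
J_0\to e^\lambda,\qquad B\sum_u\omega_u^2\to e^\lambda,\qquad B^3\sum_u\omega_u^4=O_p(1).
\label{e:top}
\end{equation}
If instead $h_2=M$, then $\lambda=0$ and $B=1$, and \eqref{e:top} follows from \eqref{e:low}. The first limit in \eqref{e:top} gives $j_0\widehat V=(j_0/\Kt)\,n/(NJ_0)\to e^{-\lambda}$.

\emph{Step 3: the true variance.} Put $\bar w=\sum_u\omega_u\bone_u/|u|$. By \eqref{e:flat} and \eqref{e:top}, $\Kt\,\bar w^\top\Sigma\bar w\to e^\lambda$. By the Cauchy--Schwarz inequality,
\[
\Kt\|w-\bar w\|^2=B\sum_u\omega_u^2(Q_u-1)
\le\Big(B^3\sum_u\omega_u^4\Big)^{1/2}\Big\{B^{-1}\sum_u(Q_u-1)^2\Big\}^{1/2}.
\]
By \eqref{e:low}, the average in braces has expectation on $\Omega$ at most $n^{-2c}+n^C\exp(-n^c)$. So the left side is $o_p(1)$. Since $\|\Sigma\|\le f_+$, it follows that $j_0V\to e^\lambda$. \qed

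\section{Proof of Theorem \ref{t:minimax}}
\label{a:minimax}

\subsection{The Lower Bound}

Put $s=2\kappa^{-1/2}$, $\eta=\sqrt s/6$ and $g=\eta/s$. Take $\kappa_0$ so large that $g\ge48$. Let $h$ be the least integer with $(g/3)^h\ge\Kt$. For large $M$ we have $2\le h<M$. Call the $B=4^{M-h}$ nodes of height $h$ \emph{blocks}. Then
\[
B\ge\tfrac14\Kt^{1-\log4/\log(g/3)} .
\]
Since $g$ is a constant multiple of $\kappa^{1/4}$, the hypothesis of part (a) implies that $N=o(B)$, for a suitable absolute constant $C$.

\emph{Step 1: the amplified sequence.} For $t_0\ge0$, define
\begin{equation}
t_m=g\,t_{m-1}/\chi_{m-1},\qquad \chi_m=\prod_{l=1}^m(1+t_l^2),\qquad\chi_0=1 .
\label{e:amp}
\end{equation}
By continuity, we can choose $t_0>0$ so that $\max_{1\le m\le h}t_m=1$. Suppose that $t_1,\ldots,t_m\le1$ increase by factors of at least $2$. Then $\chi_m\le\prod_{l\ge0}(1+4^{-l})<3$, so $t_{m+1}\ge(g/3)t_m$. By induction, this last inequality holds for all $m<h$. Hence
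\begin{equation}
t_h=1,\qquad t_0\le1/\Kt,\qquad \chi_h=2\chi_{h-1}\le2\exp(12/g^2)\le2+Cs .
\label{e:amp2}
\end{equation}

\emph{Step 2: the covariance matrices.} Identify $\R^{\Kt}$ with $(\R^4)^{\otimes M}$. The $m$th factor from the right, called level $m$, indexes the children of a node of height $m$. We use the orthonormal basis
\[
e_0=\tfrac12(1,1,1,1),\quad e_1=\tfrac12(1,1,-1,-1),\quad e_2=\tfrac12(1,-1,1,-1),\quad e_3=\tfrac12(1,-1,-1,1).
\]
Define
\[
U_m=e_0^{\otimes m},\quad q_m=e_1\otimes U_{m-1},\quad
A=2(e_2e_2^\top+e_3e_3^\top),\quad F=e_1e_0^\top-e_2e_3^\top .
\]
The matrix $A$ has unit diagonal and annihilates $e_0$ and $e_1$. The matrix $F$ has zero diagonal. With $I$ acting on all remaining coarse levels, put
\begin{gather*}
P=U_MU_M^\top+\sum_{m=1}^hI\otimes q_mq_m^\top,\qquad
T_m=I\otimes A\otimes F\otimes q_{m-1}U_{m-1}^\top,\qquad T=\sum_{m=2}^hT_m,\\
\Sigma^0=I-(1-s)P,\qquad \Sigma^1=\Sigma^0-\eta(T+T^\top).
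\end{gather*}
In $T_m$, the factor $F$ acts at level $m$ and $A$ acts at level $m+1$.

The matrix $P$ is an orthogonal projection, and $T=PT(I-P)$. Each $T_m$ has norm $2$, and their ranges are mutually orthogonal. The row spaces of $T_m$ and $T_{m'}$ are orthogonal when $|m-m'|\ge2$. So $\|T+T^\top\|=\|T\|\le\sqrt8<3$. Multiplying $T+T^\top$ on both sides by $(\Sigma^0)^{-1/2}$ scales it by $s^{-1/2}$. Therefore $\Sigma^0/2\preceq\Sigma^1\preceq3\Sigma^0/2$.

Let $\mathcal V$ be the span of $U_M$ and the vectors $z\otimes q_h$, $z\in\R^B$. Both $T$ and $T^\top$ vanish on $\mathcal V$, so $\Sigma^1$ acts on $\mathcal V$ as multiplication by $s$.

For signs $\varsigma\in\{-1,1\}^B$, put $p_\varsigma=B^{-1/2}\varsigma\otimes q_h$ and define
\begin{align*}
\overline\Sigma_\varsigma&=\Sigma^1-s(1-s)(p_\varsigma U_M^\top+U_Mp_\varsigma^\top),\\
E_\varsigma&=\frac{s(1-s)}B\diag(\varsigma)\otimes(q_hU_h^\top+U_hq_h^\top)
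-\eta t_0\diag(\varsigma)\otimes I\otimes A\otimes(F+F^\top),\\
\Sigma_\varsigma&=\overline\Sigma_\varsigma+E_\varsigma .
\end{align*}
The first term of $E_\varsigma$ cancels the within-block entries of the rank-two term in $\overline\Sigma_\varsigma$. We call the sum of these two terms the \emph{cross term}. We call the second term of $E_\varsigma$ the \emph{seed}. In the seed, $A$ acts at level $2$ and $F+F^\top$ at level $1$.

The rank-two term creates the eigenvalues $s^2$ and $s(2-s)$ within $\mathcal V$. So the eigenvalues of $\overline\Sigma_\varsigma$ lie in $[s^2,3/2]$. By \eqref{e:amp2},
\begin{equation}
\|E_\varsigma\|_F^2\le2(1/B+\Kt t_0^2)\le4/B .
\label{e:E}
\end{equation}
For large $M$, the eigenvalues of $\Sigma_\varsigma$ therefore lie in $[s^2/2,2]$, and $\Sigma_\varsigma\in\mathcal C_\kappa$. The diagonal of $\Sigma_\varsigma$ is that of $\Sigma^0$. It is constant and does not depend on $\varsigma$.

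\emph{Step 3: population weights inside a block.} We claim that every node of height $m\le h$ in block $b$ has weight vector $2^{-m}Z_m$, where
\[
Z_0=1,\qquad Z_m=(e_0+\varsigma_bt_me_1)\otimes Z_{m-1},\qquad\|Z_m\|^2=\chi_m .
\]
Assume the claim at height $m-1$. Let $\Gamma$ be the $4\times4$ covariance matrix of the children of a node of height $m$, each weighted by $Z_{m-1}$. We list the contributions to $\Gamma$.
\begin{itemize}
\item The vector $Z_{m-1}-U_{m-1}$ lies in the range of $\sum_{l<m}I\otimes q_lq_l^\top$, and $U_{m-1}$ is orthogonal to that range. The terms of $P$ above level $m$ restrict to multiples of $U_mU_m^\top$. So $\Sigma^0$ contributes
\[
\{1+s(\chi_{m-1}-1)\}I-(1-s)e_1e_1^\top
\]
plus a multiple of $e_0e_0^\top$.
\item The terms $T_l$ with $l>m$ contribute nothing, because $F$ has zero diagonal. The cross term also contributes nothing.
\item The terms in $T_m$, or the seed if $m=1$, contribute $-\eta\varsigma_bt_{m-1}(F+F^\top)$, because $A$ has unit diagonal.
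\item The terms in $T_{m-1}$, or the seed if $m=2$, contribute a multiple of $A$.
\item All lower terms contribute nothing, because $A$ annihilates $e_0$ and $e_1$.
\end{itemize}
Thus $\Gamma$ preserves the span of $e_0$ and $e_1$. The $e_1$-component of $\Gamma(e_0+\varsigma_bte_1)$ is
\[
\varsigma_b(s\chi_{m-1}t-\eta t_{m-1}),
\]
which vanishes at $t=t_m$ by \eqref{e:amp}. So $e_0+\varsigma_bt_me_1$ is proportional to $\Gamma^{-1}\bone$. This proves the claim.

\emph{Step 4: the nominal variance.} Now let $\Gamma$ be the $B\times B$ covariance matrix of the blocks, each weighted by its own $Z_h$. Only $\Sigma^0$, the terms in $T_h$ and the cross term contribute. In the last two, the signs occur only as $\varsigma_b^2=1$. Using $t_h=1$, we find
\[
\Gamma=\{1+s(\chi_h-1)\}I-(1-s)\frac{\bone\bone^\top}B-2\eta t_{h-1}\,I\otimes A-2s(1-s)\frac{\bone\bone^\top-I}B .
\]
By induction, at each higher node the covariance matrix of the children is a linear combination of $I$, $A$ and $\bone\bone^\top$. It has $\bone$ as an eigenvector, so all remaining weights are uniform. By \eqref{e:amp2}, for large $M$,
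\begin{equation}
j_0^{-1}(\Sigma_\varsigma)=\frac{\bone^\top\Gamma\bone}{B\Kt}
=\frac s{\Kt}\Big\{\chi_h-2(1-s)\Big(1-\frac1B\Big)\Big\}\le\frac{Cs^2}{\Kt}.
\label{e:oracle}
\end{equation}

\emph{Step 5: no estimator attains it.} Draw $\varsigma$ uniformly at random. The resulting mixture is a location family in $\theta$. In a location family with squared error loss, the best equivariant estimator is minimax if its risk is finite \citep{GS}.

Let $x_0=\sqrt N(\bar x-\theta\bone)$, $Y=U_M^\top x_0$ and $D=x_0-YU_M$, and let $\mR$ be the residual matrix. Given $\varsigma$, the vector $x_0$ and the $n$ rows of $\mR$ are independent $\mN(0,\Sigma_\varsigma)$ vectors. The pair $(D,\mR)$ is a maximal invariant, and the overall average equals $\theta+Y/(N\Kt)^{1/2}$. Hence every estimator satisfies
\begin{equation}
\sup_{\theta,\varsigma}\E(\widetilde\theta-\theta)^2\ge\frac{\E\,\V(Y\mid D,\mR)}{N\Kt}.
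\label{e:pitman}
\end{equation}

We first evaluate the numerator with $\overline\Sigma_\varsigma$ in place of $\Sigma_\varsigma$. Let $\sqrt s\,X\in\R^B$ be the coordinates of $x_0$ along the copies of $q_h$ in the $B$ blocks. Then $X\sim\mN(0,I_B)$ and
\[
Y/\sqrt s=-(1-s)B^{-1/2}\varsigma^\top X+\{s(2-s)\}^{1/2}\epsilon,
\]
where $\epsilon$ is an independent standard normal variable. The component of $x_0$ orthogonal to $\mathcal V$ is independent of $(\varsigma,X,\epsilon)$. Each row of $\mR$ has the same structure, so the mutual information satisfies $\mathcal I(\varsigma;\mR)\le(n/2)\log(1/s)$.

Pinsker's inequality and the independence of the signs give
\[
\E\|\E(\varsigma\mid\mR)\|^2\le2\sum_b\mathcal I(\varsigma_b;\mR)\le2\,\mathcal I(\varsigma;\mR)\le n\log(1/s).
\]
In this model $D$ is independent of $(\varsigma,\mR)$. So $\E(Y\mid D,\mR)$ has second moment at most $sn\log(1/s)/B$, which tends to zero. Thus $\E\,\V(Y\mid D,\mR)\to s$.

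We now return to $\Sigma_\varsigma$. By \eqref{e:E}, the Kullback--Leibler divergence between the two laws of $(x_0,\mR)$ given $\varsigma$ is at most $Ns^{-4}\|E_\varsigma\|_F^2=O(N/B)$. So the total variation distance between the two mixtures tends to zero.

If $Y$ is truncated to $[-y,y]$, the two minimal mean squared prediction errors differ by at most $4y^2$ times this distance. Truncation changes the square root of each error by at most the $L^2$ norm of the part removed. That norm is uniformly small for large $y$, because $Y$ is conditionally Gaussian with variance at most $2$. Hence $\E\,\V(Y\mid D,\mR)\to s$ under $\Sigma_\varsigma$ as well.

Combining \eqref{e:oracle} and \eqref{e:pitman} gives $\liminf\mathfrak R\ge1/(Cs)$, which proves part (a). \qed

\subsection{The Upper Bound}

Let $h=\lfloor\log\Kt/\{16\log(20\kappa)\}\rfloor$ and $B=4^{M-h}$. For $\kappa\ge2$ we have $\log(20\kappa)\le6\log\kappa$. The hypothesis of part (b) therefore gives $B=o(N)$ and $N\ge\Kt^{3/4}$.

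Use the first $N_1=\lceil N/\log N\rceil$ replicates to compute, by \eqref{e:step}, a weight vector $\widehat w_b$ for each node $b$ of height $h$. If $\|\widehat w_b\|^2>4\kappa$, replace it by uniform weights. Let $\widehat U$ have columns $\widehat w_b$, and let $U$ be its population version.

Given $\widehat U$, the other $N_2=N-N_1$ replicates yield independent vectors $\widehat U^\top x_i\sim\mN(\theta\bone,\Gamma)$, with $\Gamma=\widehat U^\top\Sigma\widehat U$. Let $\widetilde\theta$ be the generalized least squares estimator based on their sample mean and sample covariance. By \cite{Rao}, it is conditionally unbiased, with conditional variance
\[
\frac{N_2-2}{N_2(N_2-B-1)}\,(\bone^\top\Gamma^{-1}\bone)^{-1}
=\frac{1+o(1)}N\min_{\bone^\top z=1}\|\widehat Uz\|_\Sigma^2 .
\]

Take $\varepsilon=\Kt^{-1/8}$. Each block has dimension $4^h\le\Kt^{1/16}$. So \eqref{e:wishart} holds in all blocks of the first sample, except with probability at most $\exp(-\Kt^{1/4})$ for large $M$.

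On this event, Lemma \ref{l:perturb} bounds the relative error of each $\widehat w_b$ by $\Kt^{-1/16}$. The population variance of a node is at most that of any of its leaves. Hence $\|\widehat w_b\|^2\le4\kappa$, and no replacement occurs. Write $w^{\mathrm{pop}}=Uz$, where $\bone^\top z=1$. Then \eqref{e:disjoint} bounds the minimum above by $(1+\kappa\Kt^{-1/16})^2j_0^{-1}$.

Off this event, the minimum is at most $4\kappa\|\Sigma\|\le4\kappa^2\Kt j_0^{-1}$. Taking expectations gives $Nj_0\,\E(\widetilde\theta-\theta)^2\le1+o(1)$, uniformly over $\theta$ and $\Sigma\in\mathcal C_\kappa$. This proves part (b). \qed

\end{document}
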